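# SYMMETRIC DUALITY FOR NONDIFFERENTIABLE PROGRAMS WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the strong duality theorem of Chandra and Husain for symmetric programs with square root terms, under their hypothesis of a negative definite partial Hessian at the primal solution. Dual feasibility and equality of the objective values are read off from one inequality, without a multiplier rule or a minimax theorem. As in their theorem, convexity and concavity of the kernel are needed only to conclude dual optimality.

## 1. Introduction

Dantzig, Eisenberg and Cottle [5] associated a symmetric pair of programs with a smooth kernel $K(x,y)$. Bazaraa and Goode [1] allowed cone constraints, Chandra and Husain [2] added square roots of quadratic forms to the objectives, and Mond and Schechter [11] treated support functions. The main result of [2], its Theorem 2, has two parts. First, a primal solution at which the Hessian of $K$ in $y$ is negative definite yields a dual feasible point with the same objective value. Second, that point is optimal when $K$ is convex-concave.

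Two main approaches to such results are known to us. The one followed in [2] starts from the nonsmooth Fritz John conditions of Craven and Mond [3] and expands them into eleven relations. It then identifies one multiplier by means of the Hessian, shows that the leading multiplier is nonzero, and settles equality in the Schwarz inequality by cases. The other, taken by Stoer [14] and by Mangasarian and Ponstein [8], rests on a minimax theorem; see also Rockafellar [12] for a treatment by conjugate functions. It concerns convex-concave kernels, and so does not give the first part.

Here we prove both parts directly. We move $x$ along a segment and restore feasibility by maximizing a linear perturbation of $K$ over nearby $y$. Comparing objective values gives one inequality, (4) below, from which the first part follows. Besides elementary calculus, the proof uses only the separation of an ellipsoid from an orthant. The constraints are never differentiated.

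Several ingredients are borrowed. Viewing the primal as a min-max problem, localized by strict concavity, is the idea of [14] and [8], the work closest to ours. Eliminating a variable through a stationarity constraint goes back at least to Hanson [7]. Our passage to the limit is the one-sided estimate in Danskin's theorem [4], and Lemma 1 is a case of a result of Eisenberg [6]; both are proved below. What we add is the perturbation (5), which stays feasible and close to the given solution without any global convexity.

## 2. Notations and statement of the problems

Vector inequalities are componentwise, and $|\cdot|$ is the Euclidean norm. Until Section 6, $K$ is a real function of class $C^2$ on a neighbourhood of $R^n_+\times R^m_+$. Its gradients in $x$ and $y$ are $\nabla_1K$ and $\nabla_2K$, and its Hessian in $y$ is $\nabla_{22}K$. It is *convex-concave* if, on $R^n_+\times R^m_+$, every $K(\cdot,y)$ is convex and every $K(x,\cdot)$ is concave.

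Let $B$ and $C$ be symmetric positive semidefinite matrices of orders $n$ and $m$. The seminorms $\|x\|_B=(x^TBx)^{1/2}$ and $\|y\|_C=(y^TCy)^{1/2}$ satisfy

$$\|x\|_B=\max_{\|z\|_B\le1}x^TBz,\qquad \|y\|_C=\max_{\|w\|_C\le1}y^TCw. \tag{1}$$

Indeed, the Schwarz inequality bounds the first maximum by $\|x\|_B$, and the bound is attained at $z=x/\|x\|_B$, or at $z=0$ if $\|x\|_B=0$. The second formula is the same.

The programs of [2] are as follows.

**Primal (P):**

$$\begin{aligned}&\text{Minimize}&&F(x,y,w)=K(x,y)-y^T\nabla_2K(x,y)+\|x\|_B\\&\text{subject to:}&&\nabla_2K(x,y)\le Cw,\quad\|w\|_C\le1,\quad x\ge0,\quad y\ge0.\end{aligned}$$

**Dual (D):**

$$\begin{aligned}&\text{Maximize}&&G(x,y,z)=K(x,y)-x^T\nabla_1K(x,y)-\|y\|_C\\&\text{subject to:}&&\nabla_1K(x,y)+Bz\ge0,\quad\|z\|_B\le1,\quad x\ge0,\quad y\ge0.\end{aligned}$$

We write $C_P$ and $C_D$ for their feasible sets.

## 3. Symmetric duality

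Weak duality is included for completeness, with the usual argument [5], [2].

**THEOREM 1 (Weak duality).** *If $K$ is convex-concave, $(x,y,w)\in C_P$ and $(\bar x,\bar y,\bar z)\in C_D$, then $F(x,y,w)\ge G(\bar x,\bar y,\bar z)$.*

*Proof.* Use the gradient inequalities for $K(x,\cdot)$ and $K(\cdot,\bar y)$, and then the constraints and (1):

$$\begin{aligned}F(x,y,w)&\ge K(x,\bar y)-\bar y^T\nabla_2K(x,y)+\|x\|_B\ \ge\ K(x,\bar y)+\|x\|_B-\|\bar y\|_C,\\ G(\bar x,\bar y,\bar z)&\le K(x,\bar y)-x^T\nabla_1K(\bar x,\bar y)-\|\bar y\|_C\ \le\ K(x,\bar y)+\|x\|_B-\|\bar y\|_C.\qquad\square\end{aligned}$$

We recall the separation theorem [13, Corollary 11.4.2]. If $E,S\subset R^n$ are disjoint nonempty convex sets, with $E$ compact and $S$ closed, then $\max_{e\in E}x^Te<\inf_{s\in S}x^Ts$ for some $x$.

**LEMMA 1.** *Let $a\in R^n$. If $a^Tx+\|x\|_B$ is bounded below for $x\ge0$, then $a+Bz\ge0$ for some $z$ with $\|z\|_B\le1$.*

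*Proof.* The set $E=\{a+Bz:\|z\|_B\le1\}$ is convex. It is compact because $z$ may be confined to the range of $B$, where $\|\cdot\|_B$ is a norm. If $E$ misses $R^n_+$, separation and (1) give an $x$ with $a^Tx+\|x\|_B<\inf_{s\ge0}x^Ts$. The infimum is then finite, so $x\ge0$ and the infimum is $0$. Large multiples of $x$ violate the lower bound. $\square$

We come to the main theorem of [2].

**THEOREM 2 (Strong duality).** *Let $(x_0,y_0,w_0)$ solve (P), and let $\nabla_{22}K(x_0,y_0)$ be negative definite. Then there is $z_0\in R^n$ with $(x_0,y_0,z_0)\in C_D$ and*

$$F(x_0,y_0,w_0)=G(x_0,y_0,z_0).$$

*When $K$ is also convex-concave, $(x_0,y_0,z_0)$ solves (D), and so $\operatorname{Min}F=\operatorname{Max}G$.*

*Proof.* Put $a=\nabla_1K(x_0,y_0)$ and $b_0=\nabla_2K(x_0,y_0)$. The function $L_0(y)=K(x_0,y)-b_0^Ty$ has zero gradient and negative definite Hessian at $y_0$. Hence, for some $\delta>0$,

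$$y_0\text{ is the only maximizer of }L_0\text{ on }Y=\{y\ge0:|y-y_0|\le\delta\}. \tag{2}$$

The gap $F(x_0,y_0,w_0)-G(x_0,y_0,z)$ does not depend on $z$, and equals

$$\Delta=\big(a^Tx_0+\|x_0\|_B\big)+\big(\|y_0\|_C-b_0^Ty_0\big). \tag{3}$$

It suffices to prove that

$$a^Tx+\|x\|_B\ge\Delta\qquad\text{for every }x\ge0. \tag{4}$$

For then Lemma 1 gives $z_0$ with $(x_0,y_0,z_0)\in C_D$. By (1) and the constraints,

$$\Delta\ge x_0^T(a+Bz_0)+y_0^T(Cw_0-b_0)\ge0,$$

while $x=0$ in (4) gives $\Delta\le0$. Thus $\Delta=0$, and the last assertion follows from Theorem 1.

To prove (4), fix $x\ge0$, and by (1) choose $w$ with $\|w\|_C\le1$ and $y_0^TCw=\|y_0\|_C$. For $0<t<1$ put

$$(x_t,w_t,b_t)=(1-t)(x_0,w_0,b_0)+t(x,w,Cw),\qquad L_t(y)=K(x_t,y)-b_t^Ty. \tag{5}$$

Then $x_t\ge0$, $\|w_t\|_C\le1$ and $b_t\le Cw_t$, since these convex conditions hold at both ends of the segment.

Let $y_t$ be any maximizer of $L_t$ on the compact set $Y$. Since $L_t(y_t)\ge L_t(y_0)$, every limit point $\bar y$ of $y_t$ as $t\to0$ satisfies $L_0(\bar y)\ge L_0(y_0)$. So $y_t\to y_0$ by (2). For small $t$ we therefore have $|y_t-y_0|<\delta$, and $y_t$ is a local maximizer of $L_t$ on $R^m_+$. Each partial derivative of $L_t$ at $y_t$ is then nonpositive, and vanishes if the corresponding coordinate is positive. That is,

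$$\nabla_2K(x_t,y_t)\le b_t,\qquad y_t^T\nabla_2K(x_t,y_t)=b_t^Ty_t.$$

The first relation shows that $(x_t,y_t,w_t)\in C_P$, and the second that $F(x_t,y_t,w_t)=L_t(y_t)+\|x_t\|_B$. On the other hand, by (2),

$$F(x_0,y_0,w_0)=L_0(y_0)+\|x_0\|_B\ge L_0(y_t)+\|x_0\|_B.$$

Optimality of $(x_0,y_0,w_0)$ and convexity of $\|\cdot\|_B$ now give

$$\begin{aligned}0&\le L_t(y_t)-L_0(y_t)+\|x_t\|_B-\|x_0\|_B\\&\le\big[K(x_t,y_t)-K(x_0,y_t)\big]-t\,y_t^T(Cw-b_0)+t\big(\|x\|_B-\|x_0\|_B\big).\end{aligned}$$

By the mean value theorem, the term in square brackets is $t(x-x_0)^T\nabla_1K(x_s,y_t)$ for some $s\in(0,t)$. Dividing by $t$ and letting $t\to0$, we obtain

$$0\le a^T(x-x_0)-\|y_0\|_C+b_0^Ty_0+\|x\|_B-\|x_0\|_B.$$

By (3), this is (4). $\square$

## 4. Selfduality

The selfduality result of [2], modelled on that of Mond and Cottle [10], needs only a change of variables.

**THEOREM 3 (Selfduality).** *Suppose that $m=n$, $B=C$ and $K(x,y)=-K(y,x)$. Then $(x,y,z)\in C_D$ exactly when $(y,x,z)\in C_P$, and $G(x,y,z)=-F(y,x,z)$. If the two programs have optimal solutions of equal value, that value is zero.*

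*Proof.* Differentiation gives $\nabla_1K(x,y)=-\nabla_2K(y,x)$, and substitution in (D) gives the first two statements. Hence $\operatorname{Max}G=-\operatorname{Min}F$, which gives the last. $\square$

## 5. Special cases

(i) When $B$ and $C$ vanish, Theorem 2 gives the duality theorem of [5]. Lemma 1 then says only that a linear form bounded below on $R^n_+$ has nonnegative coefficients, so even the separation theorem is unnecessary.

(ii) If in addition $K(x,y)=f(x)+g(y)-y^TAx$, one obtains the programs of Mehndiratta [9]. The Hessian hypothesis becomes negative definiteness of $\nabla^2g(y_0)$.

(iii) When $K$ is affine in $y$, the Hessian hypothesis fails, and the conclusion may fail too. For $m=n=1$, $B=C=0$ and $K=-xy$, the function $F$ vanishes and $(0,1,0)$ solves (P), whereas every dual feasible point has $y=0$.

## 6. Certain extensions

The proof uses little about the square root terms, and uses second derivatives only to obtain (2). Following [11], take nonempty compact convex sets $U\subset R^n$ and $V\subset R^m$, with support functions $\sigma_U(x)=\max_{u\in U}x^Tu$ and $\sigma_V(y)=\max_{v\in V}y^Tv$.

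**Primal (P′):**

$$\begin{aligned}&\text{Minimize}&&K(x,y)-y^T\nabla_2K(x,y)+\sigma_U(x)\\&\text{subject to:}&&\nabla_2K(x,y)\le v,\quad v\in V,\quad x\ge0,\quad y\ge0.\end{aligned}$$

**Dual (D′):**

$$\begin{aligned}&\text{Maximize}&&K(x,y)-x^T\nabla_1K(x,y)-\sigma_V(y)\\&\text{subject to:}&&\nabla_1K(x,y)+u\ge0,\quad u\in U,\quad x\ge0,\quad y\ge0.\end{aligned}$$

**THEOREM 4.** *Let $K$ be of class $C^1$ on a neighbourhood of $R^n_+\times R^m_+$, and let $(x_0,y_0,v_0)$ be a local solution of (P′). Suppose that*

$$K(x_0,y)<K(x_0,y_0)+(y-y_0)^T\nabla_2K(x_0,y_0) \tag{6}$$

*for all $y\ge0$ sufficiently near $y_0$ with $y\ne y_0$. Then, for some $u_0\in U$, the point $(x_0,y_0,u_0)$ is feasible for (D′) and the two objective values agree. If $K$ is also convex-concave, both points are global solutions.*

*Proof.* Throughout Section 3, replace $\|x\|_B$ and $\|y\|_C$ by $\sigma_U(x)$ and $\sigma_V(y)$. Replace the vectors $Bz$ with $\|z\|_B\le1$ by the points $u\in U$, and the vectors $Cw$ with $\|w\|_C\le1$ by the points $v\in V$. Formula (1) now holds by definition, support functions are convex and positively homogeneous, and the set $E=a+U$ in Lemma 1 is compact and convex. Condition (6) gives (2). Optimality is used only against the points $(x_t,y_t,v_t)$, where $v_t=(1-t)v_0+tv$. These tend to $(x_0,y_0,v_0)$, so local optimality suffices. All other steps are unchanged. $\square$

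Condition (6) holds whenever $K(x_0,\cdot)$ is strictly concave near $y_0$, even if its Hessian is singular or does not exist. Objective terms $\|Mx\|_p$ with $1\le p\le\infty$ are covered by taking $U=\{M^Tz:\|z\|_q\le1\}$, where $p^{-1}+q^{-1}=1$.
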